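# How Many Folds Does $L_2$-Boosting Need? Cross-Validated Stopping and Inference of Treatment Effects in High-Dimensional Settings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kueck, Luo, Spindler and Wang show that iterated post- and orthogonal $L_2$-Boosting nearly attain the Lasso rate and support inference on treatment effects when a particular stopping rule is used. We show that these results do not extend to cross-validation with the usual numbers of folds. For every fixed number $K$ of folds there is a sparse model with nearly uncorrelated Gaussian covariates in which cross-validated Boosting omits a strong confounder with probability close to one. For orthogonal Boosting in fixed designs with balanced folds, we then determine how many folds are needed, up to logarithmic factors. With $s$ relevant variables, estimation can be inconsistent and coverage can tend to zero if $K=o(s/\log s)$. Consistency and coverage are restored, under growth conditions, if $K/(s\log^3n)\to\infty$.

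## 1. Introduction

$L_2$-Boosting is a cheap way to select control variables, but its guarantees depend on when it is stopped. Kueck, Luo, Spindler and Wang (2023), henceforth KLSW, stop when the relative decrease of the residual sum of squares falls below a threshold. They obtain the rate $s\log(p\vee n)\log(n)/n$ and valid inference after double selection. They observe that cross-validation, a standard choice in practice, has no such theory. In their simulations with many controls, cross-validated post-Boosting nevertheless has rejection rates close to the nominal level. We ask how far their theorems extend to it.

First, we show that they fail for every fixed number of folds and every variant of the algorithm in KLSW. The estimator is inconsistent, although the covariates are well conditioned, the errors are Gaussian and all nonzero coefficients are large. Three relevant variables are enough. Second, for orthogonal Boosting with balanced folds, we show that the failure persists until the number of folds is nearly the number of relevant variables, and that it disappears just beyond that point. Third, we carry both conclusions over to treatment effects.

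The failure comes from reusing a number of steps on a different sample. In our examples cross-validation finds a good stopping time for the training samples. The full sample is slightly less noisy, and this makes its greedy path *longer*. The final run therefore stops before it reaches the last relevant variables.

$L_2$-Boosting was introduced by Bühlmann and Yu (2003). Zhang (2011) shows that its orthogonal version needs $O(s)$ steps under sparse eigenvalue conditions. Stopping rules with guarantees are given by Ing and Lai (2011), Stankewitz (2024) and Luo, Spindler and Kueck (2025). All of them inspect the full-sample path. Wieczorek and Lei (2022) study cross-validated forward selection under conditions that make the relevant variables enter first. Our first example sits on the boundary of the exact recovery condition of Tropp (2004), where this property begins to fail. Breiman (1996) argued that the instability of subset selection harms cross-validation. Lecué and Mitchell (2012) point out that oracle inequalities for estimators built from the training samples need not survive refitting on the full sample. The negative results of Bayle, Janson and Mackey (2026) and Nachum, Urbanke and Weinberger (2026) concern the assessment of test error. To our knowledge, neither the inconsistency under sparse eigenvalue conditions nor the threshold at about $s$ folds appears in the literature.

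Section 2 recalls double selection and Section 3 the algorithms. Section 4 states the results and Section 5 concludes. All proofs are in Appendix A.

## 2. Estimation of Treatment Effects with Many Controls

We consider the model
$$y_i=d_i\alpha_0+x_i^\top\beta+\xi_i,\qquad d_i=x_i^\top\gamma+\nu_i,\qquad i=1,\dots,n. \tag{1}$$
The errors $\xi_i$ and $\nu_i$ are independent standard normal variables, independent of the $n\times p$ design $X$. We write $\mathbb E_n$, $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the empirical mean, inner product and norm.

Double selection (Belloni, Chernozhukov and Hansen, 2014) selects controls once for $d$ and once for $y$. It then regresses $y$ on $d$ and the union $\hat I$ of the two sets. Let $\check\alpha$ be the coefficient of $d$, and let $\hat\xi$ be the residual multiplied by $(n/(n-|\hat I|-1))^{1/2}$. Let $\hat\nu$ be the residual from regressing $d$ on $X_{\hat I}$. The usual confidence interval is centered at $\check\alpha$ and uses the standard error $\hat\sigma_n/\sqrt n$, where
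$$\hat\sigma_n^2=\mathbb E_n[\hat\nu_i^2\hat\xi_i^2]/(\mathbb E_n[\hat\nu_i^2])^2.$$
The method protects against a confounder that is missed by one of the two selections. In our examples it is missed by both.

## 3. $L_2$-Boosting and Cross-Validation

### 3.1. Boosting and Its Variants

Consider the regression $y_i=x_i^\top\beta+\varepsilon_i$, and fix a sequence $l_m\in\{0,1\}$.

**Algorithm 1.** Start from $\beta^0=0$ and $T^0=\emptyset$. For $m=0,1,\dots$:

1. Compute the *scores* $c_j=\langle X_j,Y-X\beta^m\rangle_n/\|X_j\|_n$.
2. Let $j$ be the first index maximizing $|c_j|$, and put $T^{m+1}=T^m\cup\{j\}$.
3. If $l_m=0$, add $c_j/\|X_j\|_n$ to the $j$th coefficient. If $l_m=1$, refit by least squares on $T^{m+1}$. Call the result $\beta^{m+1}$.

The choice $l_m\equiv0$ gives standard Boosting, periodic refits give iterated post-Boosting, and $l_m\equiv1$ gives orthogonal Boosting (oBA). Post-Boosting adds a final refit to standard Boosting. By a *variant* we mean any sequence $(l_m)$, with or without a final refit.

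### 3.2. Cross-Validated Stopping

Split the observations into $K\ge2$ folds of size $n/K$. Let $\hat\beta^m_{-k}$ be the estimator after $m$ steps on the training sample that excludes fold $k$. For a maximal number of steps $\bar m$, let $\hat m$ be any minimizer over $0\le m\le\bar m$ of
$$\mathrm{CV}(m)=\frac1n\sum_{k=1}^K\ \sum_{i\in\text{fold }k}(y_i-x_i^\top\hat\beta^m_{-k})^2 .$$
The estimator $\hat\beta$ and the selected set $\hat T$ come from $\hat m$ steps on the full sample.

### 3.3. Comparison to Lasso

For fixed $K$, the cross-validated Lasso attains the optimal rate up to logarithmic factors (Chetverikov, Liao and Chernozhukov, 2021). Their proof uses convexity to compare the full-sample solution with the training solutions at the same penalty. The results below show that no such comparison holds for Boosting at the same number of steps.

## 4. Main Results

### 4.1. New Results on Cross-Validated Boosting

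Limits are taken as $n\to\infty$. The following assumption is maintained throughout.

**Assumption 1.** The errors $\varepsilon_i$ are independent standard normal variables, independent of $X$. Further, $\|\beta\|_0\le s$, $p\ge n$, and $K$ divides $n$.

Our first example has i.i.d. centered Gaussian covariates with unit variances, indexed by $0,\dots,p-1$. For an integer $r\ge2$ and a number $\vartheta\ge0$, let
$$y=x_1+\dots+x_r+\tfrac14x_{r+1}+\varepsilon,\qquad \mathrm{Cov}(x_0,x_j)=\frac{1+\vartheta/\sqrt n}{r}\quad(1\le j\le r). \tag{2}$$
All other covariances between distinct covariates are zero. Here $s=r+1$.

**Theorem 1 (Inconsistency for a fixed number of folds).** *Fix $K\ge2$ and any variant. In model (2), suppose that $\bar m\ge r+2$ and $\bar m^2\log p=o(n)$.*

*(a) If $r=2$ and $\vartheta=0$, then $\liminf P(r+1\notin\hat T)>0$.*

*(b) For every $\delta>0$ and every sufficiently large $r$, there is a $\vartheta$ such that $\liminf P(r+1\notin\hat T)\ge1-\delta$.*

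*Whenever $r+1\notin\hat T$, we have $\|\hat\beta-\beta\|\ge1/4$.*

**Comment 1.** In (a), only the number of pure noise variables changes with $n$. In (b), the eigenvalues of the covariance matrix are within $r^{-1/2}+o(1)$ of one. The criterion gives no warning: on the event used in the proof, $\mathrm{CV}(\hat m)\le1+o_P(1)$, which is the noise variance. The one-standard-error rule does not help, since it can only stop earlier.

To find out how many folds are needed, we turn to fixed designs, as in the rate theorems of KLSW. We take the case in which every fold represents the design exactly.

**Assumption 2 (Balanced folds and sparse eigenvalues).** The design is fixed, standardized and uniformly bounded. Every fold has the same Gram matrix $\Sigma$. For some $M_n\ge4\bar m$, all principal submatrices of $\Sigma$ of order at most $M_n$ have eigenvalues in a fixed interval $[c_\phi,C_\phi]\subset(0,\infty)$. Finally, $\|X\beta\|_n^2\le n^{C_0}$ for a constant $C_0$.

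**Theorem 2 (Too few folds).** *Let $s\to\infty$ and $K\log s=o(s)$. Put*
$$\kappa=\min\Big\{1,\frac{\sqrt s}{K\log s}\Big\},$$
*and suppose that*
$$\bar m\ge2s,\qquad s^4+K\bar m^2\log p\,\log^2n=o(n),\qquad \kappa\log p\to\infty .$$
*For every $b\in[s^{-1/2},1]$ there are a design satisfying Assumption 2 with $M_n/(s\log n)\to\infty$, a vector $\beta$ whose nonzero entries are all of order $b$, and a nonrandom set $S_*\subset\mathrm{supp}(\beta)$ with $|S_*|\ge c\kappa s$, such that cross-validated oBA satisfies*
$$P(\hat T\cap S_*=\emptyset)\to1 .$$
*In particular, $\|\hat\beta-\beta\|^2\ge c\kappa\|\beta\|^2$ with probability tending to one. Here $c>0$ is an absolute constant.*

**Comment 2.** These designs satisfy Assumptions 1–3 of KLSW. With $b=1$ the error diverges over the whole range of $K$, because $\kappa s\ge\sqrt s$ for large $n$. With $b=s^{-1/2}$ the signal is bounded, and a fixed fraction of it is lost when $K\le\sqrt s/\log s$. In that range $\kappa\log p\to\infty$ holds automatically. Over the whole range it holds if $\log p$ is at least of order $\sqrt s$.

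**Theorem 3 (Enough folds).** *Suppose that Assumption 2 holds, $\bar m/(s\log^2n)\to\infty$ and $K/(s\log^3n)\to\infty$. Then cross-validated oBA satisfies*
$$\|\beta_{\hat T^c}\|^2=O_P\Big(\frac{K\log p}{n}\Big),\qquad \|\hat\beta-\beta\|^2=O_P\Big(\frac{(K+\hat m)\log p}{n}\Big).$$

**Comment 3.** No beta-min condition is needed. The threshold has a simple explanation. After about $s$ selections, the winner's curse can shift a single score by about $\sqrt s$ standard errors. Removing a fold changes this shift by about $\sqrt s/K$, in the same direction for every fold. It also adds a random change of size $1/\sqrt K$. The systematic change dominates when $K$ is of smaller order than $s$.

### 4.2. Inference for Treatment Effects

Both selections in Section 2 are now made by cross-validated Boosting.

**Theorem 4.** *Consider model (1) and a fixed nominal level.*

*(a) Take the setting of Theorem 1, with $\alpha_0=0$ and $\gamma=\beta$. Consider the event that $\check\alpha\ge1/18$ and the confidence interval excludes $\alpha_0$. The lower limit of its probability is positive in case (a) of that theorem, and at least $1-2\delta$ in case (b).*

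*(b) Take the setting of Theorem 2, with $b=s^{-1/2}$, $\alpha_0=0$ and $\gamma=\beta$. Then $P(\check\alpha\ge c\kappa)\to1$ for some $c>0$, and the coverage probability tends to zero.*

*(c) Let $\alpha_0$ be fixed. Suppose that the conditions of Theorem 3 hold for both $\beta$ and $\gamma$, and that $(K+\bar m)\log p=o(\sqrt n)$. Then, for oBA, $\hat\sigma_n^{-1}\sqrt n(\check\alpha-\alpha_0)\to_DN(0,1)$.*

The conditions of Theorems 2–4 are compatible, so the threshold can be stated within one class of models.

**Corollary 1.** *Let $s\asymp n^a$ with $0<a\le1/5$, and let $\log p\asymp\sqrt s$, $\bar m\asymp s\log^3n$ and $K=o(n^{2/5})$. Consider cross-validated oBA under Assumptions 1 and 2. If $K=o(s/\log s)$, estimation can be inconsistent and coverage can tend to zero. If $K/(s\log^3n)\to\infty$, estimation is always consistent and coverage always tends to the nominal level.*

## 5. Conclusion

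The guarantees of KLSW do not extend to five- or ten-fold cross-validation. For orthogonal Boosting with balanced folds, the number of folds must be comparable to the unknown sparsity, up to logarithms. Since the selected sets are nested, a simple safeguard is never to stop before the rule of KLSW does.

The threshold is proved for oBA, exact sparsity and Gaussian errors. For i.i.d. covariates and for the other variants, we have proved failure at every fixed $K$ but have not located the threshold.

## Appendix A. Proofs of Theoretical Results

Put $\lambda=\sqrt{\log p/n}$. Positive constants $c,C$ may change from line to line. Let $\Sigma,\Sigma_k,\Sigma_{-k}$ be the Gram matrices of the full sample, fold $k$ and training sample $k$. Let $\zeta,\zeta_k,\zeta_{-k}$ be the corresponding averages of $x_i\varepsilon_i$.

At the coefficient vector $\beta-e$, the mean squared residual equals the mean squared noise plus
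$$Q(e)=e^\top\Sigma e+2e^\top\zeta,$$
and the scores are $(\Sigma e+\zeta)_j/\Sigma_{jj}^{1/2}$. The same formulas hold on each training sample. Every step reduces $Q$ by at least the largest squared score.

Let $e_{km}=\beta-\hat\beta^m_{-k}$ and $R_{km}^2=e_{km}^\top\Sigma_ke_{km}$. Given $X$, the vector $e_{km}$ is independent of $\zeta_k$. Hence $e_{km}^\top\zeta_k=R_{km}Z_{km}\sqrt{K/n}$ with $Z_{km}$ standard normal, and
$$\frac1K\sum_k\Big(\frac{R_{km}^2}{2}-\frac{2KZ_{km}^2}{n}\Big)\le\mathrm{CV}(m)-\mathbb E_n[\varepsilon_i^2]\le\frac1K\sum_k\Big(2R_{km}^2+\frac{KZ_{km}^2}{n}\Big). \tag{3}$$
For any $h_n\to\infty$, a union bound gives, with probability tending to one,
$$Z_{km}^2\le4\log(K(m+1))+h_n\quad\text{for all }k,m. \tag{4}$$

The first lemma shows that cross-validation stops soon after all training runs have found the signal.

**Lemma 1.** *Let $\beta$ be supported in a set of $p_0\le\bar m$ variables, called the core. Let $\Gamma=\mathrm{diag}(\Gamma_0,I)$, where the core block $\Gamma_0$ has unit diagonal and eigenvalues in $[1/5,9/5]$. Suppose that every $\Sigma_k$ is within $\mu$ of $\Gamma$ entrywise, that $\bar m\mu\to0$, and that $\bar m=o(\sqrt n)$. Let $1\le t\le p_0$ satisfy*
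$$p_0+K\log(Kp_0)=o(t\log p),$$
*and let $\epsilon_n\to0$. For any variant, the following holds with probability tending to one, given $X$. If $m_0\le p_0$ and every training run, after $m_0$ steps, has $\|\beta^{m_0}-\beta\|^2\le\epsilon_nt\lambda^2$ and has selected at most $\epsilon_nt$ variables outside the core, then $\hat m<m_0+t$.*

*Proof.* Gaussian tail bounds give, with probability tending to one and for all $k$,
$$\|\zeta_{-k}\|_\infty\le C\lambda,\qquad\|\zeta_{-k,\mathrm{core}}\|^2=o(t\lambda^2).$$

Split the variables outside the core into $\bar m+1$ groups of size at least $\sqrt p$. The standardized coordinates of $\zeta_{-k}$ in a group have correlations at most $2\mu$. Compare them with an equicorrelated vector by Slepian's inequality. The probability that their maximum is below $\frac12\sqrt{\log p}$ is at most
$$\Phi\Big(-\frac{\sqrt{\log p}}{10\sqrt{2\mu}}\Big)+\Phi\Big(\sqrt{\tfrac12\log p}\Big)^{\sqrt p}=O(p^{-3}).$$
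So we may assume that, for every $k$, more than $\bar m$ variables outside the core have $\zeta_{-k,j}\ge\lambda/3$.

Fix a training run. Its error vectors have at most $2\bar m$ nonzero entries, and on such vectors all the Gram matrices define norms equivalent to the Euclidean norm. At step $m_0$ we have $Q=o(t\lambda^2)$. Since $Q$ decreases, all later iterates satisfy $\|e\|\le C\sqrt{\bar m}\lambda$, and hence $\|e\|_1\le C\bar m\lambda$.

An unselected variable outside the core therefore has $|(\Sigma_{-k}e)_j|\le\mu\|e\|_1=o(\lambda)$. Thus some score is at least $\lambda/4$ at every later step. For $m=m_0+u$ with $u\ge t$, it follows that $Q\le-cu\lambda^2$, both for the iterate and for its refit. On the other hand, Cauchy–Schwarz on the support of $e$ gives
$$Q\ge2e^\top\zeta_{-k}\ge-C\|e\|\sqrt u\,\lambda.$$
Hence $R_{km}^2\ge cu\lambda^2$.

At step $m_0$ we have $R_{km_0}^2=o(t\lambda^2)$. This also holds for the refit, because refitting does not increase $Q$. By (4) with $h_n$ growing slowly, $KZ_{km}^2/n$ is $o(t\lambda^2)$ at $m_0$ and $o(u\lambda^2)$ uniformly in $u\ge t$. Now (3) gives $\mathrm{CV}(m_0+u)>\mathrm{CV}(m_0)$ for all $u\ge t$. ∎

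### Proof of Theorem 1

Let $\Gamma$ be the covariance matrix in (2), with core $\{0,\dots,r+1\}$. The design condition of Lemma 1 holds with $\mu=C\lambda$, with probability tending to one. During the first $s$ steps of any run, $\|e\|_1=O_P(1)$, so the scores are $\Gamma e+o_P(1)$ uniformly over variables.

Let $\mathcal E$ be the event that the full-sample run first selects $x_0$, while every training run first selects one of $x_1,\dots,x_r$.

*Step 1: on $\mathcal E$, the variable $x_{r+1}$ is omitted, up to an event of probability $o(1)$.* Suppose that a training run has selected $k\ge1$ of $x_1,\dots,x_r$ and nothing else. Up to $o_P(1)$, the others among them have score $1$, $x_0$ has score $1-k/r$, $x_{r+1}$ has score $1/4$, and all remaining scores are zero. So the run selects exactly the support in $s$ steps.

The Gram matrix of the support is $I+O_P(n^{-1/2})$. Hence $\|\beta^s-\beta\|^2=O_P(1/n)$ for any sequence $(l_m)$. Lemma 1 with $m_0=s$ and $t=1$ gives $\hat m\le s$.

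After $m\le r$ steps of the full-sample run, some $j\in\{1,\dots,r\}$ is unselected, so $e_j=1$. Up to $o_P(1)$, the scores of $x_0,\dots,x_r$ are
$$g_0=e_0+\frac1r\sum_{i=1}^re_i,\qquad g_i=e_i+\frac{e_0}r.$$
Since $g_0-r^{-1}\sum_{i=1}^rg_i=(1-1/r)e_0$, we have $|e_0|/r\le2\|g\|_\infty$. Therefore $1=e_j\le3\|g\|_\infty$. As $1/3>1/4$, none of the first $r+1=s$ steps selects $x_{r+1}$.

*Step 2: the probability of $\mathcal E$.* Let $\theta_j=\mathrm{Cov}(x_j,y)$. By the delta method, the initial score of $x_j$, $0\le j\le r$, equals $\theta_j$ plus the sample mean of
$$\psi_j=x_jy-\theta_j-\theta_j(x_j^2-1)/2,$$
up to $o_P(n^{-1/2})$. The limiting covariance of $(\psi_j)$ is nonsingular, because of the terms $x_j\varepsilon$.

For (a), let $U_k\in\mathbb R^2$ be $\sqrt n$ times the mean of $(\psi_0-\psi_1,\psi_0-\psi_2)$ on training sample $k$. These vectors are an invertible linear function of the fold means, so their joint Gaussian limit is nondegenerate. Their average is the corresponding full-sample vector. In the limit, $x_0$ is selected first exactly when the vector lies in the positive quadrant. At $U_1=(K,-1)$ and $U_2=\dots=U_K=(-1,K)$, each $U_k$ lies outside the closed quadrant and the average lies in its interior. A neighborhood of this point has positive limiting probability.

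For (b), put $v^2=\mathrm{Var}(y)-3/2$. Gaussian moment identities show that the limits $Z_0,\dots,Z_r$ of the normalized sums of the $\psi_j$ have variance $v^2+1$, and that $\mathrm{Cov}(Z_i,Z_j)=1$ for distinct $i,j\ge1$. Therefore, as $r\to\infty$,
$$\frac{\max_{j\ge1}Z_j-Z_0}{v\sqrt{2\log r}}\to_P1 .$$
On a sample of size $n'$, the limiting probability that $x_0$ is selected first is $P(\max_{j\ge1}Z_j-Z_0<\vartheta\sqrt{n'/n})$. Take
$$\vartheta=v\sqrt{2\log r}\,(1-1/K)^{-1/4}.$$
As $r\to\infty$, this probability tends to one for $n'=n$ and to zero for $n'=n(1-1/K)$. A union bound over the $K+1$ runs completes the proof. ∎

### Proof of Theorem 2

*Step 1: the model.* Let $q=\lfloor(s-1)/7\rfloor$ and $\rho=1/(10\sqrt q)$. The core has $p_0=8q+1$ variables. These are a *gate* $h$ and, for $i=1,\dots,q$, two pairs $(u_i,u_i')$ and $(v_i,v_i')$, a triple $(a_i,a_i',w_i)$ and a variable $f_i$. The matrix $\Gamma_0$ has unit diagonal, and its nonzero off-diagonal entries are as follows.

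| Variables | Entry |
|---|---|
| $u_i$ with $u_i'$, and $v_i$ with $v_i'$ | $1/2$ |
| $h$ with $u_i$ and $u_i'$ | $\rho$ |
| $h$ with $v_i$ and $v_i'$ | $-\rho$ |
| $w_i$ with $a_i$ and $a_i'$ | $5/9$ |
| $h$ with $w_i$ | $-1/q$ |

In $\Gamma_0-I$, the block of the pairs and the gate has norm at most $0.7$. The block of the triples has norm $5\sqrt2/9<0.79$. Their coupling has norm $q^{-1/2}$. So the eigenvalues of $\Gamma_0$ lie in $[1/5,9/5]$ for large $n$.

Define
$$\bar F=\frac{\rho q}{\sqrt{2\pi}},\qquad\Delta=\bar F\Big(\sqrt{\tfrac K{K-1}}-1\Big)\asymp\frac{\sqrt s}K,\qquad W=4\Delta+\log s.$$
With $r_i=1+i/(4q)$ and $o_i=W(2i/q-1)$, set
$$\begin{aligned}
&\beta_{u_i}=\beta_{u_i'}=\beta_{v_i'}=br_i,&&\beta_{v_i}=b(r_i+1/q),\\
&\beta_{a_i}=b+o_i/\sqrt n,&&\beta_{a_i'}=b\big(\tfrac45+\tfrac9{10q}\big),\\
&0.98\,\beta_h=b+\bar F/\sqrt n,&&\beta_{f_i}=b(1+i/q)/20 .
\end{aligned}$$
All other coefficients, including those of the *decoys* $w_i$, are zero. The support has size $s_0=7q+1$. Since $s^4=o(n)$, we have $\sqrt{s/n}=o(b/q)$. In particular, $o_i/\sqrt n$ and $\bar F/\sqrt n$ are $o(b/q)$.

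We use the same design in every fold, with $n_0=n/K$ rows. Let $\Gamma_0=LL^\top$ be the Cholesky factorization with $h$ last. The core columns are $HL^\top$, where the columns of $H$ are $\pm\sqrt2\cos(2\pi k\,\cdot/n_0)$ with distinct frequencies $1\le k<n_0/2$. They are centered and have Gram matrix $\Gamma_0$.

Each core column other than the gate combines at most three columns of $H$, so it is bounded. For the gate, we use the Rudin–Shapiro signs $\epsilon_i$, which satisfy $|\sum_{i\le q}\epsilon_iz^i|\le5\sqrt q$ for $|z|=1$ (Rudin, 1959). Give $u_i,u_i',v_i,v_i'$ the frequencies $4i-3,\dots,4i$ and the sign $\epsilon_i$. The entries of the last row of $L$ on these four variables are $O(\rho)$ and do not depend on $i$. Its remaining entries have bounded absolute sum. Hence the gate column is bounded too.

For the remaining columns, draw independent signs, then center and rescale. By Hoeffding's inequality, some realization has Gram matrix within $\mu=C\sqrt{K\log p/n}$ of $\mathrm{diag}(\Gamma_0,I)$. As $\mu\bar m\log n\to0$, this gives the stated form of Assumption 2 and the design condition of Lemma 1.

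*Step 2: the path.* With probability tending to one, the noise vectors of all $K+1$ runs have Euclidean norm $O(\sqrt{s/n})$ on the core and maximum norm $O(\lambda)$. Fix one run and call its noise vector $\zeta$.

For a selected set $T$ inside the core, let $be$ be the error of least squares on $T$ without noise, and let $g=\Gamma_0e$. Then $\|e\|\le3\|\beta\|/b=O(\sqrt q)$. In units of $b$, the actual core scores are $g+o(1/q)$, and the other scores are $O(\mu s+\lambda/b)=o(1)$. Both bounds are uniform in $T$. Put $B=\beta_h/b=50/49+o(1/q)$. The path has four phases.

*Phase 1: one variable is selected from each pair.* Suppose that $T$ consists of at most one variable from each pair. Then its columns are orthonormal. In a pair not yet touched, the scores keep their initial values, with
$$g_{u_i}=g_{u_i'}=\tfrac32r_i+\rho B,\qquad g_{v_i}=\tfrac32r_i-\rho B+\tfrac1q,\qquad g_{v_i'}=g_{v_i}-\tfrac1{2q}.$$
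The partner of a selected variable has score $\frac34r_i+o(1)\le\frac{15}{16}+o(1)$. The triples and the $f_i$ have scores at most $1+o(1)$. For the gate,
$$g_h=B+\rho\sum_i\big(e_{u_i}+e_{u_i'}-e_{v_i}-e_{v_i'}\big). \tag{5}$$
The $i$th term of the sum is $-1/q$ if neither pair is touched and $-2\rho B$ if both are. It is at most $2$ in absolute value if exactly one is.

Pairs are touched in decreasing order of their largest initial score. If exactly one of the two $i$th pairs is touched, then $\frac32r_i$ is within $1.1\rho$ of the last selected score. These numbers have spacing $3/(8q)$, so there are at most $6\rho q$ such $i$. Hence
$$|g_h-B|\le\rho(12\rho q+2\rho Bq+1)<0.15.$$
So the untouched pairs keep the largest scores until all pairs are touched. The algorithm selects each $v_i$, and whichever of $u_i,u_i'$ has the larger noise coordinate.

*Phase 2: some of the $a_i$ are selected, and then the gate.* By (5), the actual score of the gate is now exactly $b+\bar F/\sqrt n+F(\zeta)$, where
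$$F(z)=z_h-\rho\sum_i\big(\max\{z_{u_i},z_{u_i'}\}-z_{v_i}\big).$$
The actual score of $a_i$ is $b+o_i/\sqrt n+\zeta_{a_i}$. Selecting other $a_j$ changes none of these scores, and in units of $b$ all are $1+o(1/q)$.

Put $\theta_i=\frac59(\beta_{a_i}+\beta_{a_i'})/b=1+1/(2q)+o(1/q)$. The decoy $w_i$ has $g_{w_i}=\theta_i-B/q\le1-1/(2q)$ while $a_i$ is unselected, and $g_{w_i}=4/9+o(1)$ afterwards. All remaining scores are at most $15/16+o(1)$. Thus the algorithm selects those $a_i$ whose scores exceed that of the gate, and then the gate. Call $i$ *open* if $a_i$ is unselected at this point, and *closed* otherwise.

*Phase 3: all open decoys are selected.* Suppose that the decoys in a set $D$ of open indices have been selected. The normal equations give $e_{w_i}=-\theta_i+e_h/q$ for $i\in D$. They also make each term of the sum in (5) equal to $-2\rho e_h$. The normal equation of the gate becomes
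$$\big(0.98-|D|/q^2\big)e_h=-\frac1q\sum_{i\in D}\theta_i .$$
Hence $-1.1\le e_h\le0$. Each remaining open decoy has score $\theta_i-e_h/q\ge1+1/(2q)+o(1/q)$. The unselected $a_i$ have scores $1+o(1/q)$ or $4/9+o(1)$, and all others are at most $15/16+o(1)$. So the next selection is an open decoy, as long as one remains.

*Phase 4: the rest of the support is selected.* Let $S'$ be the set of unselected support variables other than the $f_i$. The vector $g_{S'}$ is a Schur complement of a principal submatrix of $\Gamma_0$ applied to $\beta_{S'}/b$. Therefore $\|g_{S'}\|\ge\|\beta_{S'}\|/(5b)$. If $S'\ne\emptyset$, some score in $S'$ is thus at least $4/25$ in absolute value. An unselected $f_i$ has score $(1+i/q)/20\le1/10$.

A closed decoy has
$$g_{w_i}=\tfrac59g_{a_i'}-e_h/q=\tfrac59g_{a_i'}+o(1).$$
It cannot have the largest score while the support is incomplete. Consequently, the run completes the support after exactly $s_0+\#\{\text{open }i\}$ steps, and the last $q$ of these steps select $f_q,\dots,f_1$ in this order.

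*Step 3: comparison of the runs.* Let $z=\sqrt n\,\zeta$ for the full sample, and let $z+\omega_k=\sqrt n\,\zeta_{-k}$. On the core, $z$, $z+\omega_k$ and $\omega_k$ have covariances $\Gamma_0$, $K\Gamma_0/(K-1)$ and $\Gamma_0/(K-1)$. Since $F$ is positively homogeneous,
$$\mathbb EF(z)=-\bar F,\qquad\mathbb EF(z+\omega_k)=-\bar F-\Delta .$$
The changes in the maxima in $F$ are independent across $i$ and are bounded by $|\omega_{k,u_i}|+|\omega_{k,u_i'}|$. Since $\rho^2q$ is constant, $F(z+\omega_k)-F(z)+\Delta$ is sub-Gaussian with parameter $C/\sqrt K$. With $\eta=C\sqrt{\log s/K}$, we obtain, with probability tending to one,
$$|F(z+\omega_k)-F(z)+\Delta|\le\eta,\qquad|\omega_{k,a_i}|\le\eta\quad\text{for all }k,i .$$
The condition $K\log s=o(s)$ says precisely that $\eta=o(\Delta)$.

Put $G=F(z)+\bar F$ and $A(x)=\#\{i:o_i+z_{a_i}<x\}$. The full-sample run has $A(G)$ open indices. Each training run has between $A(G-\Delta-2\eta)$ and $A(G-\Delta+2\eta)$.

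The variable $G$ is $O_P(1)$ and independent of the i.i.d. variables $z_{a_i}$. The intensity $\sum_i\varphi(x-o_i)$ of $A$ is at most $q/W$ everywhere and at least $q/(4W)$ on $[-W/2,W/2]$. Let
$$t=\lfloor q\Delta/(20W)\rfloor\asymp\kappa s\to\infty.$$
Conditioning on $G$ and applying the inequalities of Chebyshev and Markov gives
$$P\big(A(G)-A(G-\Delta/2)\ge2t\big)\to1,\qquad A(G-\Delta+2\eta)-A(G-\Delta-2\eta)=o_P(t).$$

Set $m_0=s_0+A(G-\Delta+2\eta)\le p_0$. By step $m_0$, every training run has completed the support and taken $o_P(t)$ further steps, uniformly in $k$. Its squared error is therefore $O(s/n)+o_P(t\lambda^2)$. This is $o_P(t\lambda^2)$ because $\kappa\log p\to\infty$. The same condition gives $p_0+K\log(Kp_0)=o(t\log p)$.

Lemma 1 yields $\hat m<m_0+t$. The full-sample run needs at least $m_0+2t$ steps to complete the support. It therefore omits $S_*=\{f_1,\dots,f_t\}$. ∎

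### Proof of Theorem 3

Under Assumption 2, all $K+1$ runs apply the same deterministic map to their noise vectors. For $\tau>0$, define
$$N(\zeta)=\min\{m:\|\beta_{(T^m)^c}\|^2\le\tau\}.$$
We first show that $N$ depends on few coordinates of the noise.

**Lemma 2.** *There are constants $C_1,C_2$ with the following property. Let $m_1=\lceil C_1s\log n\rceil$, $\tau\ge C_2m_1\lambda^2$ and $\|\zeta\|_\infty\le4\lambda$. Then $N(\zeta)\le m_1$. Moreover, given $\Sigma$ and $\beta$, one can compute $N(\zeta)$ by reading at most $Cs\log^3n$ adaptively chosen coordinates of $\zeta$.*

*Proof.* Write $e=\beta-\beta^m$, $V_m=Xe$, $E_m=\|V_m\|_n^2$ and $Q_m=Q(e)$. Let $m<N$ and $m\le m_1$. Then $\|e\|^2>\tau$. For $C_2=512/c_\phi^2$,
$$2|e^\top\zeta|\le8\lambda\sqrt{2m_1}\,\|e\|\le E_m/2,\qquad\text{so}\qquad E_m/2\le Q_m\le3E_m/2 .$$
Let $\bar c_m$ be the largest absolute score. The scores vanish on $T^m$, so
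$$\tfrac34E_m\le e^\top(\Sigma e+\zeta)\le\bar c_m\|\beta_{(T^m)^c}\|_1\le\bar c_m\sqrt{sE_m/c_\phi}. \tag{6}$$
Thus $Q_{m+1}\le(1-3c_\phi/(8s))Q_m$. We also have $1/n\le Q_m\le2n^{C_0}$ for these $m$. This forces $N\le m_1$ if $C_1$ is large.

By (6), $\bar c_m\ge8\lambda$. Every maximizer of the absolute score therefore lies in
$$\mathcal C_m=\{j:\langle X_j,V_m\rangle_n^2\ge c_\phi E_m/(8s)\}.$$
This set is determined by $\zeta_{T^m}$, so it is enough to read $\zeta$ on $\mathcal C_m$ at step $m$. It remains to bound the size of the union of these sets.

Split $\{0,\dots,N-1\}$ into $O(\log n)$ intervals, on each of which $Q_m\in(\bar Q/2,\bar Q]$ for some $\bar Q$. By the normal equations, the increments $V_{m+1}-V_m$ are orthogonal and have squared norms $Q_m-Q_{m+1}$.

We use the dyadic argument of Rademacher and Menshov. Within an interval, $V_m$ is its initial value plus $O(\log n)$ sums of increments over dyadic blocks. At each of the $O(\log n)$ scales, the squared norms of the block sums total at most $\bar Q$. For $|J|\le M_n$ and any vector $v$, we have $\sum_{j\in J}\langle X_j,v\rangle_n^2\le C_\phi\|v\|_n^2$. Cauchy–Schwarz now gives
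$$\sum_{j\in J}\max_m\langle X_j,V_m\rangle_n^2\le C\bar Q\log^2n,$$
where the maximum is over the interval.

Each member of some $\mathcal C_m$ in the interval contributes at least $c\bar Q/s$. Since $M_n/(s\log^2n)\to\infty$, there are at most $Cs\log^2n$ such members. Summing over the intervals proves the lemma. ∎

The next lemma shows that the full-sample run is unlikely to be slower than nearly all training runs.

**Lemma 3.** *Let $\tau\ge C_2m_1\lambda^2$ be nonrandom, and let $\hat\pi$ be the fraction of $k$ with $N(\zeta_{-k})\ge N(\zeta)$. For every fixed integer $J\ge1$,*
$$\limsup P\big(\hat\pi\le1/(2J)\big)\le2/(J+1).$$

*Proof.* Let $\tilde N$ be the output of the procedure in Lemma 2, halted if it reaches the stated bound on steps or coordinates. With probability tending to one, $\tilde N=N$ for all $K+1$ runs.

Put $\epsilon^2=1/(K-1)$ and $\varrho=\sqrt{1-\epsilon^2}$. We compare $(\zeta,\zeta_{-1},\dots,\zeta_{-J})$ with $(\zeta,\zeta_1^*,\dots,\zeta_J^*)$, where $\zeta_k^*=\varrho\zeta+\epsilon\zeta_k'$ and the $\zeta_k'$ are independent copies of $\zeta$. Both $p\times(J+1)$ arrays are centered Gaussian. Their covariances have the forms $n^{-1}\Sigma\otimes\Lambda$ and $n^{-1}\Sigma\otimes\Lambda^*$.

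Given that the first coordinate is $z$, the other coordinates have law $N(z\mathbf 1,\epsilon^2R)$ under $N(0,\Lambda)$. Here $R$ has unit diagonal and off-diagonal entries $-\epsilon^2$. Under $N(0,\Lambda^*)$ they have law $N(\varrho z\mathbf 1,\epsilon^2I)$. Hence
$$\mathrm{KL}\big(N(0,\Lambda)\,\|\,N(0,\Lambda^*)\big)=\frac{J(1-\varrho)^2}{2\epsilon^2}-\frac12\log\det R=O(1/K).$$

All $J+1$ values of $\tilde N$ can be found by reading $O(s\log^3n)$ rows of the array. Given the rows already read, a new row has the same conditional mean in both models. Its conditional covariances are the same scalar multiple of $\Lambda$ and of $\Lambda^*$. By the chain rule, the divergence between the two laws of the $J+1$ values is $O(s\log^3n/K)=o(1)$. By Pinsker's inequality, their total variation distance tends to zero.

In the second model we use the conditioning device of Besag and Clifford (1989), followed by Jensen's inequality as in Meng (1994). Since $\varrho\ge0$, we can represent $\zeta$ and $\zeta_1^*$ as conditionally i.i.d. given a Gaussian vector $\chi$. Let
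$$\pi=P\big(\tilde N(\zeta_1^*)<\tilde N(\zeta)\mid\zeta,\chi\big).$$
The $\zeta_k^*$ are i.i.d. given $\zeta$, so
$$P\big(\tilde N(\zeta_k^*)<\tilde N(\zeta)\text{ for all }k\le J\big)=\mathbb E\big[\mathbb E[\pi\mid\zeta]^J\big]\le\mathbb E[\pi^J]\le\frac1{J+1}.$$
The last inequality holds because $\mathbb E[\pi^J]$ is the probability that a specified one of $J+1$ conditionally i.i.d. variables is their strict maximum.

Therefore $P(N(\zeta_{-k})<N(\zeta)\text{ for all }k\le J)\le1/(J+1)+o(1)$. The folds are exchangeable, so this event has conditional probability at least $1-J\hat\pi$ given $\hat\pi$. The claim follows. ∎

We now prove the theorem. For any run with noise at most $4\lambda$ in maximum norm, least squares on a set $T$ with $|T|\le\bar m$ satisfies
$$c_\phi\|e\|^2\le\|Xe\|_n^2\le C_\phi\|\beta_{T^c}\|^2+16|T|\lambda^2/c_\phi. \tag{7}$$
Lemma 2 with $\tau=C_2m_1\lambda^2$ then gives $R_{km_1}^2\le Cm_1\lambda^2$ for all $k$. For large $n$ we have $m_1\le\min\{K,\bar m\}$. By (3) and (4), with probability tending to one,
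$$\frac1K\sum_kR_{k\hat m}^2\le C_3K\lambda^2. \tag{8}$$

Fix $J$ and take $\tau=2JC_3K\lambda^2/c_\phi$. Suppose that $\|\beta_{\hat T^c}\|^2>\tau$. Then $\hat m<N(\zeta)$, so at least a fraction $\hat\pi$ of the folds have $R_{k\hat m}^2>c_\phi\tau$. By (8), this requires $\hat\pi\le1/(2J)$. Lemma 3 gives
$$\limsup P\big(\|\beta_{\hat T^c}\|^2>\tau\big)\le2/(J+1).$$
Since $J$ is arbitrary, the first assertion follows. The second follows from (7). ∎

### Proof of Theorem 4

Let $M$ be the projection onto the orthogonal complement of the columns in $\hat I$. Put $A_\beta=MX\beta$, $A_\gamma=MX\gamma$ and $\delta_n=\sqrt{\bar m}\lambda$.

Consider the span of the columns in $\hat I\cup\mathrm{supp}(\beta)\cup\mathrm{supp}(\gamma)$. It contains $A_\beta$ and $A_\gamma$. By the sparse eigenvalue bounds, the projections of $\nu$ and $\xi$ onto it have norm $O_P(\delta_n)$. In all three cases below, $\|A_\beta\|_n+\|A_\gamma\|_n=O_P(1)$. Partialling out gives
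$$\check\alpha-\alpha_0=\frac{\langle A_\gamma,A_\beta\rangle_n+\langle\nu,\xi\rangle_n+O_P\big(\delta_n\|A_\beta\|_n+\delta_n\|A_\gamma\|_n+\delta_n^2\big)}{1+\|A_\gamma\|_n^2+o_P(1)}. \tag{9}$$
The vector $\hat\nu-\nu$ is a combination of $O(\bar m)$ columns, so
$$\max_i|\hat\nu_i-\nu_i|=O_P\Big(\max_{i,j}|x_{ij}|\,\sqrt{\bar m}\,(\|A_\gamma\|_n+\delta_n)\Big). \tag{10}$$

In (a) and (b) we have $A_\beta=A_\gamma$. Moreover, (10) gives $\max_i\hat\nu_i^2=O_P(\bar m\log p)$, and hence $\hat\sigma_n/\sqrt n=O_P(\delta_n)$.

For (a), we need the event $\mathcal E$ to occur in both regressions. In case (b) of Theorem 1, a union bound gives probability at least $1-2\delta$ in the limit. In case (a), the two Gaussian limits are jointly nondegenerate because $\nu$ and $\xi$ are independent, so the limiting probability is positive. When $x_{r+1}$ is omitted, $\|A_\beta\|_n^2\ge1/16-o_P(1)$, since $x_{r+1}$ is uncorrelated with all other covariates. By (9), $\check\alpha\ge1/17-o_P(1)$, while the standard error tends to zero.

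For (b), both regressions omit $S_*$ with probability tending to one, so $\|A_\beta\|_n^2\ge c\kappa$. We have $\kappa\ge s^{-1/2}$ and $\delta_n^2=o(1/s)$. Hence (9) gives $\check\alpha\ge c\kappa$, and the standard error is $o_P(\kappa)$.

For (c), apply Theorem 3 to both regressions. The regression of $y$ has the $2s$-sparse coefficient $\beta+\alpha_0\gamma$ and Gaussian errors, whose variance can be rescaled to one. This gives $\|A_\beta\|_n^2+\|A_\gamma\|_n^2=O_P(K\lambda^2)$. Since $(K+\bar m)\lambda^2=o(n^{-1/2})$, equation (9) yields
$$\sqrt n(\check\alpha-\alpha_0)=\sqrt n\langle\nu,\xi\rangle_n+o_P(1)\to_DN(0,1).$$
The design is bounded, so (10) is $o_P(1)$. The same argument applies to $A_\beta+M\xi-\xi$, and $(\check\alpha-\alpha_0)\max_i|\hat\nu_i|=o_P(1)$. Thus $\max_i|\hat\xi_i-\xi_i|=o_P(1)$ as well, and $\hat\sigma_n\to_P1$. ∎

Corollary 1 follows by substituting its rates into the conditions of Theorems 2–4.
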